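# Distribution-Free Robust Density Ratio Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for efficient robust density ratio estimation restrict the location of the outliers, the shape of the two distributions, or both. We give a deterministic polynomial-time estimator, with no tuning parameter, that needs only a clean reference sample and control of the lower tail of the ratio. Suppose a log-linear ratio with $d$ features is at least $e^{-B}$, and an adversary replaces an unknown fraction $\varepsilon$ of the $n$ numerator samples. For every reference distribution, and with no upper bound on the ratio, the squared Hellinger error is $O(B\varepsilon)+\tilde O(B^2d/n)$. For constant $B$ this is the minimax rate, up to logarithms in the second term. The bound follows from an oracle inequality that also covers misspecified models and ratios that approach zero. Assuming that sparse noisy parities are hard to detect, no polynomial-time estimator has vanishing error as $\varepsilon\to0$ if the ratio may be arbitrarily small or the reference sample is contaminated.

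## 1 Introduction

Density ratio estimation (DRE) compares a distribution $P$ with a reference distribution $Q$ through the function $r=dP/dQ$. It underlies change detection, novelty detection and importance weighting [1]. Its appeal is that only the ratio is modelled, so $Q$ may be far too complicated to learn.

It has not been clear whether this advantage survives contamination. The usual diagnosis is that DRE is fragile because the ratio is unbounded, and the usual remedy is to suppress large ratios. Two examples show the limits of that remedy.

**Masking.** An attacker who wants to hide a change inserts points at which the ratio is very *small*. Take a single feature $f(x)=x$, a positive true coefficient, and one outlier at $-M$. Discarding the largest log-ratios never removes this point when the coefficient is positive. For large $M$, the concave trimmed likelihood has a negative right derivative at zero, so the estimated coefficient is at most zero.

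**Genuine novelty.** A substantial part of $P$ may lie where $Q$ has almost no mass. These points have huge ratios and look like outliers, yet they are the change we want to find.

Among earlier robust methods, relative DRE [2] and thresholded DRE [3] replace the ratio by a bounded target. Trimmed DRE, due to Liu, Takeda, Suzuki and Fukumizu [4], is our starting point. Its outlier theory assumes that the number of outliers is known and that their log-ratios exceed those of all inliers by a margin. It also needs a bounded ratio on the reference sample and restricted strong convexity. Weighted DRE [5] allows unbounded ratios and outliers in both samples, given a suitable weight function and eigenvalue and incoherence conditions. HellingerIEP [6] is analyzed for a fixed dictionary and infinitesimal contamination, and its authors observe that it is sensitive in low-ratio regions.

General tools do not settle the question either. Efficient robust logistic regression [7, 8] relies on conditions on the covariates in every direction. The $\rho$-estimators of Baraud and Chen [9] satisfy a Hellinger oracle inequality for arbitrary covariates, but come with no polynomial-time guarantee.

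In this paper we show that a density ratio can be learned robustly, efficiently and at the minimax rate for every $Q$. Large ratios turn out to be harmless. The obstacles are small ratios and an untrusted reference, and both are purely computational. The table shows the squared Hellinger error attainable with polynomially many samples. Its two negative entries rest on a standard hardness assumption.

| Ratio | Reference sample | Unlimited time | Polynomial time |
|---|---|---|---|
| $r\ge1/2$, no upper bound | clean | $\Theta(\varepsilon)$ | $\Theta(\varepsilon)$ |
| $r\le2$, no lower bound | clean | $\Theta(\varepsilon)$ | $\Omega(1)$ |
| $1/3\le r\le2$ | contaminated | $\Theta(\varepsilon)$ | $\Omega(1)$ |

Our estimator combines two known ideas. One is spectral filtering [10], in the form that compares a sample with a reference distribution. Goel et al. [11] and Klivans et al. [12] developed that form for references with concentrated or hypercontractive polynomials. The other is boosting of the logistic loss [13]. What is new is the way they are coupled, and an analysis that needs no curvature or concentration of the features. The reference may be arbitrary, and the filter may remove most of the inliers.

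Section 2 states the problem and its statistical limit. Section 3 introduces the trimming step and Section 4 the full algorithm. Section 5 gives the error bounds, Section 6 the computational limits, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminary: Density Ratios under Contamination

Let $f:\mathcal X\to\mathbb R^d$ be a measurable feature map. The log-linear model is
$$\mathcal F=\{x\mapsto\langle\delta,f(x)\rangle+\delta_0:\ \delta\in\mathbb R^d,\ \delta_0\in\mathbb R\}.$$
Draw $n\ge2$ i.i.d. points $X_q$ from $Q$ and, independently, $n$ i.i.d. points $X_p^0$ from $P$. An adversary inspects both samples and replaces at most $\varepsilon n$ points of $X_p^0$, producing $X_p$. We observe $X_p$ and $X_q$.

**Notations.** The empirical measures of $X_p^0,X_p,X_q$ are $P_n,\tilde P_n,Q_n$. We write $Q[g]=\int g\,dQ$, $y_\pm=\max(\pm y,0)$ and $L=\lceil2\log n\rceil$. The map $\operatorname{clip}$ truncates to $[-1,1]$. The symbol $C$ denotes an absolute constant that may change from line to line, and $\lesssim$ hides such a constant.

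For a candidate log-ratio $z$, put $b_z=e^z/(1+e^z)$ and $a_z=1-b_z$. Let $\mu=P+Q$ and $\eta=dP/d\mu$, so that $2\eta$ is the relative density ratio of [2] with mixing weight $1/2$. Our loss is
$$H^2(z)=\mu\Big[(\sqrt\eta-\sqrt{b_z})^2+(\sqrt{1-\eta}-\sqrt{a_z})^2\Big]\le4 .$$
Up to normalization, this is the loss used in [9] for logistic regression. It satisfies
$$\mu[(\eta-b_z)^2]\le H^2(z).\tag{1}$$
If $P=rQ$, it also satisfies
$$Q\left[\frac{(\sqrt r-e^{z/2})^2}{1+e^z}\right]\le H^2(z)\le2\,Q\left[\frac{(\sqrt r-e^{z/2})^2}{1+e^z}\right].\tag{2}$$
To see these, write $\eta=\sin^2\theta$ and $b_z=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. The integrand of $H^2$ is $2-2\cos(\theta-\theta')$, which lies between $\sin^2(\theta-\theta')$ and twice that. The left side of (2) equals $\mu[\sin^2(\theta-\theta')]$, and $|\eta-b_z|\le|\sin(\theta-\theta')|$. The argument applies to any finite measures $P,Q$.

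Without computational constraints, the optimal rate does not depend on the range of the ratio. The next statement is a two-sample analogue of the result in [9] and serves as our benchmark.

**Proposition 1.** *Let $3\le d\le n$ and $0\le\varepsilon\le1$.*

1. *For every $f$, some estimator has $\mathbb E H^2\lesssim\varepsilon+L^2d/n$ whenever $\log r\in\mathcal F$, even if $\varepsilon n$ points of each sample are replaced.*
2. *For some $f$, every estimator has worst-case risk $\mathbb EH^2\gtrsim\varepsilon+d/n$ over pairs with $\log r\in\mathcal F$ and $1/2\le r\le3/2$, even if $X_q$ is clean.*

## 3 Trimming against the Reference Sample

### 3.1 Logistic DRE

The log-ratio minimizes the population version of the logistic loss [14],
$$\mathcal R(z)=\tilde P_n[\log(1+e^{-z})]+Q_n[\log(1+e^{z})].$$
Fix a current estimate $z$ with $|z|\le L$, not necessarily in $\mathcal F$, and abbreviate $a=a_z$, $b=b_z$. In the direction $v$, the loss decreases at the rate $\tilde P_n[av]-Q_n[bv]$. Define
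$$V=\mathcal F+\mathbb Rz,\qquad\omega=\frac1{1+z_+},\qquad\langle u,v\rangle_z=Q_n[b\omega uv],\qquad\|v\|^2=\langle v,v\rangle_z .$$
The space $V$ contains the direction from $z$ to every member of $\mathcal F$. The seminorm $\|\cdot\|$ is an average over clean points only. We will repeatedly use
$$a\le\omega\le1,\qquad 1/\omega\le2L,\qquad\omega\cdot(B+z_+)\le B\quad\text{for }B\ge1.\tag{3}$$

### 3.2 Spectral Trimming

We look for a subset $K$ of the points of $X_p$, counted with multiplicity, such that
$$\tilde P_n[\mathbf 1_K\,a\omega v^2]\le18\|v\|^2\qquad\text{for all }v\in V.\tag{4}$$
Start with $K=X_p$ and the function $h=0$. While some $v$ violates (4), do the following:

1. Rescale $v$ so that $\max_K\omega(h+v^2)=1$.
2. Replace $h$ by $h+v^2$.
3. Remove from $K$ the points at which $\omega h=1$.

Every pass removes a point, so there are at most $n$ passes. At the end $h=\sum_lv_l^2$, where the $v_l$ are the rescaled directions. We measure the amount of trimming by
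$$m=\tilde P_n[a\min(\omega h,1)]\ \ge\ \tilde P_n[\mathbf 1_{K^c}\,a].\tag{5}$$

The removed points may be outliers or genuine novelties, and we never decide which. In either case $X_p$ has more mass in their region than $z$ predicts, so raising $z$ there lowers the loss. This fits the outliers too. The analysis shows that doing so is affordable in Hellinger distance.

## 4 Optimization

Trimming yields two candidate updates.

The **trimming move** raises the estimate in the trimmed region:
$$u_1=\tfrac12\min\Big(\omega\big(\textstyle\sum_l\xi_lv_l\big)^2,\,1\Big).$$
The signs $\xi$ are chosen to minimize $\mathcal R(z+u_1)$ over a four-wise independent family of $O(n^2)$ sign vectors [15]. This compresses up to $n$ directions into one, which keeps the sample complexity nearly linear in $d$.

The **gradient move** uses the points that remain. Let
$$\Lambda(v)=\tilde P_n[\mathbf 1_Kav]-Q_n[bv].$$
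If $\|v\|=0$, then $v$ vanishes on $X_q$ and, by (4), on $K$. Hence a linear system gives $w\in V$ with $\Lambda(v)=\langle w,v\rangle_z$ for all $v\in V$. We set
$$u_2=\operatorname{clip}\big(w/(152L)\big).$$

Let $\Pi$ round a real number to the nearest point of $n^{-2}\mathbb Z\cap[-L,L]$, with ties rounded up.

> **Algorithm 1: Trimming and Boosting**
>
> Input: $X_p$, $X_q$, $f$. Set $z_1=0$. For $t=1,2,\dots$:
>
> 1. Run spectral trimming at $z=z_t$, starting from all of $X_p$, and form $u_1,u_2$.
> 2. Let $z_{t+1}$ be whichever of $\Pi(z_t+u_1)$ and $\Pi(z_t+u_2)$ has smaller loss.
> 3. Put $D_t=\mathcal R(z_t)-\mathcal R(z_{t+1})$. If $D_t\le td/n$, set $T=t$ and output $\hat z=z_t$.

**Proposition 2.** *In every round, $m+\|w\|^2\lesssim L\,(D_t+3n^{-2})$. Moreover, $T\le1+2\sqrt{n/d}$.*

Checking (4) is a positive semidefiniteness test on a matrix of order $d+2$. The algorithm therefore uses $\mathrm{poly}(n,d)$ operations in real arithmetic, counting elementary functions and rounding at unit cost. This bound holds whatever the scale or conditioning of the data. Given $f(x)$, the value $\hat z(x)$ is computed in $O(Td)$ operations. The output need not belong to $\mathcal F$.

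## 5 Estimation Error for Arbitrary Distributions

### 5.1 A Base Theorem

Our main result makes no assumption on $P$, $Q$ or $f$. It compares the estimator with an arbitrary pair $(z^\circ,B)$, which the algorithm does not know.

**Theorem 1.** *Fix $z^\circ\in\mathcal F$ and $B\ge1$, and let*
$$\tau=Q_n\big[(z^\circ)^2\,\mathbf 1\{z^\circ\notin[-B,B+L]\}\big].$$
*With probability at least $1-1/n$, for every $\varepsilon$ and every action of the adversary,*
$$H^2(\hat z)\ \lesssim\ B\varepsilon+\frac\tau B+BL^2H^2(z^\circ)+\frac{B^2L^9d}{n}.$$

The four terms account for contamination, the tails of $z^\circ$, misspecification and sampling. The tail term involves one function, evaluated on the reference sample alone. The values of $z^\circ$ at the outliers are unrestricted, and the other members of $\mathcal F$ need not have any finite moment.

The proof examines only the direction $\Delta=z^\circ-z_t$. Let $J$ be a truncated version of the clean slope of the loss in that direction. By (4), outliers change the slope by at most a multiple of $\sqrt\varepsilon\,\|\Delta\|$. Such a term is usually absorbed by assuming strong convexity. Here a pointwise inequality gives $\|\Delta\|^2\lesssim BJ$ up to small errors, using only that $z^\circ\ge-B$. So either one of the two moves makes progress, or $J\lesssim B\varepsilon$.

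### 5.2 Rates under the Well-specified Setting

**Setting.** Suppose $P=rQ$ with $\log r=\langle\delta^*,f\rangle+\delta_0^*\in\mathcal F$. The distribution $Q$ is arbitrary.

**Theorem 2.** *Let $B,\sigma\ge1$. The output of Algorithm 1 satisfies the following bounds.*

1. *If $r\ge e^{-B}$ $Q$-almost surely, then*
$$\mathbb EH^2(\hat z)\lesssim B\varepsilon+B^2L^9d/n.$$
2. *If $Q[r^{-1/\sigma}]\le2$, then*
$$\mathbb EH^2(\hat z)\lesssim\sigma\varepsilon\log(e/\varepsilon)+\sigma^2L^{11}d/n.$$
3. *If $Q[(\log r)_-^k]\le\sigma^k$ for some $k\ge2$, and $\varepsilon>0$, then*
$$\mathbb EH^2(\hat z)\lesssim\sigma\varepsilon^{1-1/k}+\sigma^2\varepsilon^{-2/k}L^9d/n.$$

None of these conditions restricts large values of $r$. For constant $B$ or $\sigma$, Proposition 1 shows that parts 1 and 2 are minimax up to logarithms. The contamination term in part 1 is optimal up to a constant.

Part 1 covers novelty detection, where $P$ contains $Q$ as a mixture component. Part 2 covers the Gaussian Markov networks studied in [4], whose ratios can approach both zero and infinity. More generally, it applies whenever the single variable $\langle\delta^*,f\rangle$ is sub-exponential under $Q$.

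When the ratio is bounded on both sides, we also obtain importance weights and a parameter estimate.

**Corollary 1.** *Suppose $|\log r|\le B$ $Q$-almost surely, with $B\ge1$. Let $\bar z$ be $\hat z$ truncated to $[-B,B]$, and let $\hat\delta$ be the slope of a least-squares fit of $\bar z$ by $\mathcal F$ on $X_q$. Put $\alpha=C_B(\varepsilon+L^9d/n)$, where $C_B$ depends only on $B$. With probability at least $1-1/n$,*
$$\sup_{g:\mathcal X\to[0,1]}\Big(\sqrt{P[g]}-\sqrt{Q[e^{\bar z}g]}\Big)^2\le\alpha,\qquad(\hat\delta-\delta^*)^\top\operatorname{cov}_{Q_n}(f)\,(\hat\delta-\delta^*)\le\alpha.$$

In particular, $P[g]\le2Q[e^{\bar z}g]+2\alpha$ for all losses $g$ with values in $[0,1]$ at once.

## 6 Computational Limits

We now show that efficient estimators need both a clean reference and some control of small ratios. Let $U$ be uniform on $\{\pm1\}^N$. For $S\subseteq\{1,\dots,N\}$, let $U_S$ have density $1+\chi_S/2$ with respect to $U$, where $\chi_S(x)=\prod_{i\in S}x_i$.

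**Assumption 1 (sparse noisy parity).** *There is $\gamma>0$ such that the following holds for every sufficiently large $k$. No randomized algorithm running in time $O(N^{\gamma k})$ distinguishes samples of $U$ from samples of $U_S$ with success probability $2/3$, for all large $N$ and all $|S|=k$.*

Treating the label as a coordinate identifies this with the usual sparse parity problem at noise rate $1/4$. Known algorithms take time $N^{\Omega(k)}$ (see [16]), and the analogous lower bound is a theorem for statistical query algorithms [17].

**Theorem 3.** *Under Assumption 1 there is $c_0$ such that the following holds for every integer $c\ge c_0$ and every fixed $0<\varepsilon\le1/100$. Consider either of these settings, each with $\log r\in\mathcal F$.*

1. *$Q$ is known and uncontaminated, $X_p$ is drawn from $(1-\varepsilon)P+\varepsilon P'$ with $P'$ arbitrary, and $e^{-B}\le r\le2$ with $B=(1/\varepsilon)^{Cc\log c}$.*
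2. *Both samples are contaminated in this way, and $1/3\le r\le2$.*

*Then no algorithm running in time $O(d^{\gamma c/4})$ achieves $H^2(\hat z)\le1/400$ with probability $3/4$ on all instances. The time includes drawing samples and evaluating $\hat z$ at a point.*

It follows that no polynomial-time estimator has risk
$$\varepsilon^\beta B^{o(1)}+\mathrm{poly}(B,d)/n^\beta$$
for any fixed $\beta>0$. Indeed, such an estimator would contradict part 1 on taking $c$ large and then $\varepsilon$ small. So a power of $B$ in Theorem 2 is unavoidable, although Proposition 1 has none.

In the instances for part 1, $|\log r|\le1$ outside a set of $Q$-mass $\varepsilon$. Hence the tail moment in Theorem 1 cannot be replaced by a tail probability.

The reduction interpolates a parity on the middle layers of the cube. Daniely [18] used this device to prove hardness of learning halfspaces.

## 7 Conclusion

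Given a clean reference sample, a log-linear density ratio can be estimated in polynomial time under adversarial contamination for every reference distribution. The contamination error is dimension-free and is governed by the lower tail of the ratio. Neither the number of outliers nor that tail has to be known.

Several questions remain open. Our upper bound is linear in $B$, whereas Theorem 3 only excludes $B^{o(1)}$. We have not optimized the logarithms or the factor $B^2$ in the sampling term. We also do not treat the sparse regime $d\gg n$ studied in [4, 5].

## References

[1] M. Sugiyama, T. Suzuki, T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

[2] M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 2013.

[3] A. Smola, L. Song, C. H. Teo. Relative novelty detection. *AISTATS*, 2009.

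[4] S. Liu, A. Takeda, T. Suzuki, K. Fukumizu. Trimmed density ratio estimation. *NeurIPS*, 2017. arXiv:1703.03216.

[5] R. Nagumo, H. Fujisawa. Robust and sparse estimation of unbounded density ratio under heavy contamination. arXiv:2512.09266, 2025.

[6] T. Song, D. Kepplinger, A. N. Vidyashankar. HellingerIEP: Stable domain adaptation under contaminated covariate shift. arXiv:2612.15735, 2026.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.

[8] A. Prasad, A. S. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.

[9] Y. Baraud, J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657, 2020.

[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

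[11] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.

[12] A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

[13] J. Friedman, T. Hastie, R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 2000.

[14] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 1998.

[15] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

[16] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.

[17] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

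[18] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[20] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## 8 Appendix

### 8.1 Proof of Proposition 2

For $|u|\le1$,
$$\log\frac{1+e^{z+u}}{1+e^z}=\log\big(1+b(e^u-1)\big)\le b(u+u^2).$$
Together with the symmetric inequality for the other loss, this gives
$$\mathcal R(z)-\mathcal R(z+u)\ge\tilde P_n[a(u-u^2)]-Q_n[b(u+u^2)].\tag{6}$$

*Trimming move.* A pass with direction $v$ increases $\tilde P_n[a\min(\omega h,1)]$ by $\tilde P_n[\mathbf 1_Ka\omega v^2]>18\|v\|^2$. Summing over passes, $Q_n[b\omega h]\le m/18$.

Fix $x$, choose $\xi$ uniformly from the four-wise independent family, and put $Y=\omega(\sum_l\xi_lv_l)^2$. Then $\mathbb EY=\omega h$ and $\mathbb EY^2\le3(\omega h)^2$. For $0<\lambda\le1$ we have $\min(Y,1)\ge\lambda Y-\lambda^2Y^2/4$. Taking $\lambda=\min\{1,2/(3\omega h)\}$ yields
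$$\mathbb E\min(Y,1)\ge\tfrac13\min(\omega h,1).$$
Also, $u_1-u_1^2\ge\frac14\min(Y,1)$ and $u_1+u_1^2\le\frac34Y$. By (6), the average decrease over $\xi$ is at least
$$\frac m{12}-\frac34\cdot\frac m{18}=\frac m{24}.$$
The best $\xi$ does at least as well.

*Gradient move.* Let $\lambda=1/(152L)$. Both $|u_2-\lambda w|$ and $u_2^2$ are at most $\lambda^2w^2$. By (3) and (4),
$$\tilde P_n[\mathbf 1_Kaw^2]+Q_n[bw^2]\le38L\|w\|^2.$$
By (5), the points outside $K$ contribute at least $-2m$ to (6). Since $\Lambda(w)=\|w\|^2$, the decrease is at least
$$\lambda\|w\|^2-76\lambda^2L\|w\|^2-2m=\frac{\|w\|^2}{304L}-2m.$$

*Conclusion.* Truncating to $[-L,L]$ increases each of the two losses by at most $e^{-L}\le n^{-2}$. Rounding increases each by at most $n^{-2}/2$. So $D_t+3n^{-2}$ is at least each of the two decreases above, which gives the first claim. The second follows from $\sum_{t<T}td/n\le\mathcal R(0)<2$. ∎

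### 8.2 Lemma 1: Uniform Deviations

Let $\mathcal Z_1=\{\Pi(v):v\in\mathcal F\}$. Let $\mathcal Z_{t+1}$ consist of the functions
$$\Pi\big(z+\tfrac12\min(\omega v^2,1)\big)\quad\text{and}\quad\Pi\big(z+\operatorname{clip}(v)\big),\qquad z\in\mathcal Z_t,\quad v\in\mathcal F+\mathbb Rz,$$
where $\omega=1/(1+z_+)$. These classes are deterministic and increasing, and $z_t\in\mathcal Z_t$ for every dataset.

For a fixed measurable function $z^\circ$, define
$$P^\circ=b_{z^\circ}\mu,\qquad Q^\circ=a_{z^\circ}\mu,\qquad\kappa=H^2(z^\circ),\qquad s_t=\frac{tdL^2}n+\kappa.$$
These finite measures satisfy $P^\circ=e^{z^\circ}Q^\circ$ and $P^\circ+Q^\circ=\mu$. Let $H_\circ$ be the loss $H$ with $(P^\circ,Q^\circ)$ in place of $(P,Q)$. The triangle inequality in $L^2(\mu)$ gives
$$H^2(z)\le2H_\circ^2(z)+2\kappa.\tag{7}$$

**Lemma 1.** *Fix $z^\circ$ and at most ten measurable maps $G:\mathcal X\times[-L,L]^2\to\mathbb R$. With probability at least $1-1/n$, the following holds for all $t\ge1$, all $z,z'\in\mathcal Z_t$, every $g(x)=G(x,z(x),z'(x))$ and every $M\ge\sup|g|$:*
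$$|P_n[g]-P^\circ[g]|\lesssim\sqrt{s_tP^\circ[g^2]}+Ms_t.$$
*The same holds for $(Q_n,Q^\circ)$. In particular, if $g\ge0$, each of $P_n[g]$ and $P^\circ[g]$ is at most twice the other plus $CMs_t$, and likewise for $Q$.*

*Proof.* We use two published facts.

- Any $R$ polynomials of degree at most two in $p$ real variables realize at most $(CR)^p$ sign patterns [19].
- Suppose a class of sets has at most $\mathcal S$ traces on any $2n$ points. Except with probability $8\mathcal Se^{-n\lambda^2/4}$, every set $A$ in the class satisfies $P(A)-P_n(A)\le\lambda\sqrt{P(A)}$ and $P_n(A)-P(A)\le\lambda\sqrt{P_n(A)}$ [20, Theorem 5.1]. These imply $|P_n(A)-P(A)|\le\lambda\sqrt{P(A)}+\lambda^2$.

Fix $2n$ points and the values of $z$ on them. The values of a successor of $z$ are determined by comparisons with the midpoints of the grid. There are at most $4Ln^3$ comparisons. Each is either trivial or a polynomial inequality of degree at most two in the $d+2$ coefficients of $v$. The same count applies to $\mathcal Z_1$. By induction, $\mathcal Z_t$ has at most $e^{CtdL}$ restrictions to the $2n$ points.

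The sets $\{g>y\}$ and $\{g<-y\}$ therefore also have at most $e^{CtdL}$ traces. Apply the second fact with $\lambda^2=CtdL/n$ and take a union bound over $t$ and the two samples. Integrating over $y$ gives
$$|P_n[g]-P[g]|\lesssim\lambda\int_0^M\sqrt{P(|g|>y)}\,dy+M\lambda^2 .$$
Split the integral at $M/n$. Cauchy–Schwarz with weights $1/y$ and $y$ bounds it by $M/n+\sqrt{P[g^2]\log n}$. Hence
$$|P_n[g]-P[g]|\lesssim\sqrt{s_tP[g^2]}+Ms_t.$$

It remains to pass from $P$ to $P^\circ$. Put $e=\sqrt\eta-\sqrt{b_{z^\circ}}$, so that $\mu[e^2]\le\kappa$ and $\eta-b_{z^\circ}=2e\sqrt{b_{z^\circ}}+e^2$. Then
$$|P[g]-P^\circ[g]|\le2\sqrt{\kappa P^\circ[g^2]}+M\kappa,\qquad P[g^2]\le2P^\circ[g^2]+2M^2\kappa.$$
This proves the claim for $P$, and the proof for $Q$ is identical. The last assertion follows from $g^2\le Mg$. ∎

In Sections 8.3–8.5, $z^\circ$ and $B$ are those of Theorem 1, and $\bar\varepsilon=\varepsilon+\tau/B^2$. We work on the event of Lemma 1 for the six functions $\mathbf 1_E$, $a\psi$, $b\chi$, $b\omega\chi^2$, $g_P$, $g_Q$ defined below. This event depends only on the clean samples.

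### 8.3 Lemma 2: Small Progress Implies Small Error

**Lemma 2.** *In every round $t\le T$,*
$$H_\circ^2(z_t)\lesssim B\big(m+\|w\|^2+\bar\varepsilon+L^2s_t\big).$$

*Proof.* Write $z=z_t$, $s=s_t$, $\Delta=z^\circ-z\in V$ and $E=\{z^\circ<-B\}$. Note that $aP^\circ=e^\Delta bQ^\circ$.

We have $Q_n(E)\le\tau/B^2$ and $P^\circ(E)\le Q^\circ(E)$. Lemma 1 therefore gives
$$\mu(E)+P_n(E)\lesssim\tau/B^2+s.\tag{8}$$

Define two truncations of $\Delta$ by
$$(\psi,\chi)=\begin{cases}\big(\min(\Delta,1),\ \min(\Delta,B+2L)\big)&\text{on }E^c,\\ (0,\ -z_+)&\text{on }E.\end{cases}$$
On $E^c$ we have $\Delta\ge-B-z_+$. So by (3), $a|\psi|\le B$ everywhere. Also $|\chi|\le3BL$. Put
$$j=\psi e^\Delta-\chi,\qquad J=P^\circ[a\psi]-Q^\circ[b\chi]=Q^\circ[bj].$$

*Step 1: pointwise inequalities.* We claim that
$$\omega\chi^2\le2Bj,\qquad\psi^2e^\Delta\le3j,\qquad\mathbf 1_{E^c}(e^{\Delta/2}-1)^2\le2j.\tag{9}$$
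There are four cases.

- On $E$, we have $j=z_+$, $\psi=0$ and $\omega z_+^2\le z_+$.
- On $E^c$ with $\Delta=-y\le0$, we have $j=y(1-e^{-y})\ge y^2/(1+y)\ge y^2e^{-y}$. By (3), $\omega(1+y)\le1+B\le2B$. Also $(1-e^{-y/2})^2\le j$.
- On $E^c$ with $0<\Delta\le1$, we have $j=\Delta(e^\Delta-1)\ge\Delta^2\ge(e^{\Delta/2}-1)^2$, and $e^\Delta\le3$.
- On $E^c$ with $\Delta>1$, we have $\psi=1$, $0\le\chi\le\Delta$ and $j\ge e^\Delta-\Delta\ge\frac12\max(e^\Delta,\Delta^2)$.

In each case (9) follows. On $E$ we also have $b(e^{\Delta/2}-1)^2Q^\circ\le aP^\circ+bQ^\circ\le\mu$. Hence (2) and (9) give
$$H_\circ^2(z)\le2Q^\circ[b(e^{\Delta/2}-1)^2]\le4J+2\mu(E).\tag{10}$$

*Step 2: passing to the clean samples.* By (3) and (9),
$$P^\circ[a^2\psi^2]\le3J,\qquad Q^\circ[b\omega\chi^2]\le2BJ,\qquad Q^\circ[b^2\chi^2]\le4BLJ.$$
Lemma 1 and the arithmetic–geometric mean inequality give
$$P_n[a\psi]-Q_n[b\chi]\ge J/2-CBLs,\qquad Q_n[b\omega\chi^2]\le4BJ+CB^2L^2s.\tag{11}$$

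*Step 3: removing the truncation on $X_q$.* We compare $\Delta$ with $\chi$ on three regions.

- Where $z^\circ\in[-B,B+L]$, we have $\Delta=\chi$.
- Where $z^\circ>B+L$, we have $0\le\chi\le\Delta\le2z^\circ$.
- On $E$, we have $\Delta=\chi+z^\circ+z_-$. Here $bz_-\le1$ and $bz_-^2\le1$, because $b\le e^{-z_-}$.

In the last two regions $|z^\circ|>B\ge1$. Therefore
$$Q_n[b\Delta]\le Q_n[b\chi]+2\tau/B,\tag{12}$$
and, by (11),
$$\|\Delta\|^2\le3Q_n[b\omega\chi^2]+6\tau\le12BJ+CB^2L^2s+6\tau.\tag{13}$$

*Step 4: the corrupted sample.* Let $I\subseteq K$ consist of the retained points that were not replaced and lie outside $E$. Put $O=K\setminus I$.

On $I$ we have $\Delta\ge\psi$. A point of $X_p^0$ that is missing from $I$ is of one of three kinds. It was replaced, and $a\psi\le1$ there; or it lies in $E$, and $\psi=0$; or it was trimmed, and $a\psi\le a$. By (5),
$$\tilde P_n[\mathbf 1_Ia\Delta]\ge P_n[a\psi]-\varepsilon-m.$$
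By (8), $|O|/n\le\varepsilon+P_n(E)\lesssim\bar\varepsilon+s$. Cauchy–Schwarz, $a\le\omega$ and (4) give
$$\tilde P_n[\mathbf 1_Oa|\Delta|]\le\sqrt{|O|/n}\ \sqrt{\tilde P_n[\mathbf 1_Ka\omega\Delta^2]}\lesssim\sqrt{\bar\varepsilon+s}\ \|\Delta\|.$$

*Step 5: conclusion.* Combine Step 4, (11) and (12) with $\Lambda(\Delta)\le\|w\|\|\Delta\|$. This yields
$$J/2\le\big(\|w\|+C\sqrt{\bar\varepsilon+s}\big)\|\Delta\|+\varepsilon+m+2\tau/B+CBLs.$$
Apply $xy\le12Bx^2+y^2/(48B)$ with $y=\|\Delta\|$, and use (13). This contributes $J/4$ to the right side, which we absorb on the left. Since $\tau/B\le B\bar\varepsilon$,
$$J\lesssim B\big(m+\|w\|^2+\bar\varepsilon+L^2s\big).$$
Now (8) and (10) finish the proof. ∎

### 8.4 Lemma 3: Small Error Limits Further Progress

**Lemma 3.** *For all $z,z'\in\mathcal Z_T$,*
$$\mathcal R(z)-\mathcal R(z')\lesssim LH_\circ^2(z)+L\varepsilon+L^2s_T.$$

*Proof.* We first show that, for $0<p\le1$ and $e^{-2L}\le q\le1$,
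$$p\log^2\frac pq\lesssim L^2(\sqrt p-\sqrt q)^2,\qquad(\sqrt p-\sqrt q)^2\le p\log\frac pq-p+q\lesssim L(\sqrt p-\sqrt q)^2.\tag{14}$$
Let $y=\frac12\log(p/q)\le L$ and $x=1-e^{-y}$. Then
$$(\sqrt p-\sqrt q)^2=px^2,\qquad p\log(p/q)-p+q=p\big(x^2+2(y-x)\big).$$
Moreover, $|y|\le(1+L)|x|$ and $0\le y-x\le(1+L)x^2$. For $y\ge0$ these follow from $y/(1+y)\le x\le y$. For $y<0$ they follow from $|x|-x^2/2\le\log(1+|x|)\le|x|$. This proves (14).

Put $g_P=\log(b_{z'}/b_z)$ and $g_Q=\log(a_{z'}/a_z)$. Both are bounded by $2L$, so
$$\mathcal R(z)-\mathcal R(z')\le P_n[g_P]+Q_n[g_Q]+4L\varepsilon.$$
Apply (14) with $p=b_{z^\circ}$ and $q=b_z,b_{z'}$, and likewise with $a$ in place of $b$. Integrating against $\mu$ gives
$$P^\circ[g_P]+Q^\circ[g_Q]\le CLH_\circ^2(z)-H_\circ^2(z'),$$
$$P^\circ[g_P^2]+Q^\circ[g_Q^2]\lesssim L^2\big(H_\circ^2(z)+H_\circ^2(z')\big).$$
By Lemma 1, the empirical sum exceeds $P^\circ[g_P]+Q^\circ[g_Q]$ by at most $H_\circ^2(z)+H_\circ^2(z')+CL^2s_T$. The terms in $z'$ cancel. ∎

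### 8.5 Proof of Theorem 1

It remains to bound the number of rounds. Let $G_t=\mathcal R(z_t)-\mathcal R(z_T)$.

For $t<T$ we have $D_t>1/n$, so $D_t+3n^{-2}\le4D_t$. Proposition 2 and Lemmas 2 and 3 give
$$G_t\le AD_t+\Gamma,\qquad A=C_1BL^2,\qquad\Gamma=C_1BL(\bar\varepsilon+L^2s_T),$$
for an absolute constant $C_1\ge1$. Since $G_{t+1}=G_t-D_t$,
$$G_{t+1}-\Gamma\le(1-1/A)(G_t-\Gamma).$$
As $G_1\le2$, it follows that $G_t\le\Gamma+2e^{-(t-1)/A}$ for all $t\le T$.

Write $x=Td/n$ and $\rho=\bar\varepsilon+L^2\kappa$, so that $\bar\varepsilon+L^2s_T=\rho+L^4x$.

Suppose first that $T\ge4AL$, and take $t=\lceil T/2\rceil$. Then $G_t\le\Gamma+2n^{-2}\le2\Gamma$. On the other hand, the stopping rule gives
$$G_t\ge(T-t)\,td/n\ge T^2d/(8n).$$
Hence $x^2\lesssim BL(d/n)(\rho+L^4x)$, which implies $x\lesssim BL^5d/n+\sqrt{BL\rho\,d/n}$. Multiplying by $L^4$ and using the arithmetic–geometric mean inequality,
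$$L^4x\lesssim\rho+BL^9d/n.\tag{15}$$
If $T<4AL$, then (15) is immediate.

In the last round $D_T\le x$, so Proposition 2 gives $m+\|w\|^2\lesssim Lx$. By Lemma 2 and (15),
$$H_\circ^2(\hat z)\lesssim B(\rho+L^4x)\lesssim B\varepsilon+\tau/B+BL^2\kappa+B^2L^9d/n.$$
Inequality (7) completes the proof. ∎

### 8.6 Proofs of Theorem 2 and Corollary 1

Take $z^\circ=\log r$, so that $\kappa=0$. Since $H^2\le4$, the exceptional event in Theorem 1 contributes at most $4/n$ to the expectation.

For $y\ge y_0\ge2\sigma$ we have $y^2\le y_0^2e^{(y-y_0)/\sigma}$. Taking $\sigma=1$ and $y_0=L$, and using $Q[e^{z^\circ}]=1$, we get
$$Q[(z^\circ)^2\mathbf 1\{z^\circ>L\}]\le L^2n^{-2}.$$
Thus, for every $B\ge1$,
$$\mathbb EH^2(\hat z)\lesssim B\varepsilon+\frac1BQ\big[(z^\circ)^2\mathbf 1\{z^\circ<-B\}\big]+\frac{B^2L^9d}n.$$

- In part 1, the middle term vanishes.
- In part 2, take $B=\sigma(2+\log(1/\varepsilon_n))$ with $\varepsilon_n=\max(\varepsilon,1/n)$. Then $B\lesssim\sigma L$, and the middle term is at most $2Be^{-B/\sigma}\le B\varepsilon_n$.
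- In part 3, take $B=\sigma\varepsilon^{-1/k}$. The middle term is at most $\sigma^kB^{1-k}=B\varepsilon$.

This proves Theorem 2.

For the corollary, $\tau=0$ almost surely. The derivative of $y\mapsto e^y/(1+e^y)$ is at least $e^{-B}/4$ on $[-B,B]$. Hence $|\bar z-z^\circ|\le4e^B|b_{\hat z}-\eta|$ holds $Q$-almost surely. By (1) and Theorem 1,
$$Q[(\bar z-z^\circ)^2]+Q[(e^{\bar z/2}-\sqrt r)^2]\le C_B(\varepsilon+L^9d/n).$$
The first claim follows from the triangle inequality in $L^2(gQ)$.

For the second, add to the list in Lemma 1 the map that yields $\min\{(\bar z-z^\circ)^2,4B^2\}$. By (15), $s_T\lesssim\varepsilon+BL^9d/n$. So $Q_n[(\bar z-z^\circ)^2]\le\alpha$ after enlarging $C_B$. Least squares is an orthogonal projection onto $\mathcal F$ in $L^2(Q_n)$, so it cannot increase the distance to $z^\circ\in\mathcal F$. The squared distance from the fit to $z^\circ$ is at least the stated quadratic form. ∎

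### 8.7 Proof of Proposition 1

*Upper bound.* Let $\tilde Q_n$ be the empirical measure of the observed reference sample. For $z,z'\in\mathcal Z_1$, put $\varphi=\operatorname{clip}(z'-z)$ and
$$\mathcal T(z,z')=\tilde P_n[a_z(\varphi-\varphi^2/4)]-\tilde Q_n[b_z(\varphi+\varphi^2/4)].$$
In the manner of $\rho$-estimation, let $\hat z$ minimize $\sup_{z'}\mathcal T(z,z')$ to within $1/n$.

Apply Lemma 1 with $z^\circ=\Pi(\log r)\in\mathcal Z_1$, for which $\kappa\lesssim n^{-2}$. Let $\Delta=z^\circ-z$, $\nu=a_zP^\circ+b_zQ^\circ$ and $\Phi=\nu[\varphi^2]$. Since $a_zP^\circ-b_zQ^\circ=\tanh(\Delta/2)\,\nu$, we obtain
$$\big|\mathcal T(z,z')-\nu[\varphi\tanh(\Delta/2)]+\Phi/4\big|\le\Phi/8+C(\varepsilon+s_1).$$

For $z=z^\circ$, this shows $\sup_{z'}\mathcal T(z^\circ,z')\lesssim\varepsilon+s_1$. Hence $\mathcal T(\hat z,z^\circ)\lesssim\varepsilon+s_1$.

For $(z,z')=(\hat z,z^\circ)$, we have $\varphi\tanh(\Delta/2)\ge0.46\,\varphi^2$. Therefore $\Phi\lesssim\varepsilon+s_1$. Finally, $(e^{\Delta/2}-1)^2\le(1+e^\Delta)\varphi^2$, so (2) gives $H_\circ^2(\hat z)\le2\Phi$. Now apply (7).

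*Lower bound.* Let $\mathcal X=\{1,\dots,d\}$, with the indicators of points as features. By (1), it suffices to bound $Q[(\eta-b_{\hat z})^2]$ from below.

For the term $\varepsilon$, let $Q=(\varepsilon/8,\varepsilon/8,1-\varepsilon/4)$. Let $r$ be either $(3/2,1/2,1)$ or $(1/2,3/2,1)$. By Markov's inequality, with probability at least $3/4$ the adversary can move every point of $X_p^0$ to the third cell. The data are then the same under both hypotheses. The two versions of $\eta$ differ by $4/15$ on a set of $Q$-mass $\varepsilon/4$, so the risk is $\gtrsim\varepsilon$.

For the term $d/n$, let $Q$ be uniform on $\lfloor d/2\rfloor$ pairs of cells. On each pair, let $r$ be $(1+\beta,1-\beta)$ or its reverse, where $\beta^2$ is a small constant times $d/n$. Reversing one pair changes $P$ by $O(\beta^2/d)$ in squared Hellinger distance. It changes $\eta$ by $\Omega(\beta^2/d)$ in squared $L^2(Q)$ distance. Assouad's lemma [21, Theorem 2.12] gives risk $\gtrsim\beta^2$. ∎

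### 8.8 Proof of Theorem 3

*Two polynomials.* Put $\ell=\lceil\log(3/\varepsilon)\rceil$, $q=c\ell$ and $k=2c^2\ell$. For $|S|=k$, let $W(x)$ count the coordinates in $S$ that equal $-1$. Then $W$ is affine in $x$, and $\chi_S=(-1)^W$. Define
$$\mathcal I=\{k/2-q,\dots,k/2+q\},\qquad\Omega=\{x:W(x)\in\mathcal I\}.$$
Hoeffding's inequality gives $U(\Omega^c)\le2e^{-\ell}\le2\varepsilon/3$. Hence $U_S(\Omega^c)\le\varepsilon$.

Let $\pi$ be the polynomial of degree at most $2q$ with $\pi(i)=\log(1+(-1)^i/2)$ for $i\in\mathcal I$. Let
$$\phi(y)=\frac1{(2q+1)!}\prod_{i\in\mathcal I}(y-i).$$
This polynomial vanishes on $\mathcal I$ and takes a nonzero integer value at every other integer. Set $M=(2ec)^{2q}$. On $[0,k]$, Lagrange's formula and $p!\ge(p/e)^p$ give
$$|\pi|\le\frac{(2k)^{2q}}{(2q)!}\le M,\qquad|\phi|\le(ec)^{2q+1}\le M.$$

Take as features all monomials of degree at most $4q+2$ in $x$. They do not depend on $S$, and $d=O(N^{5c\ell})$.

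*Setting 1.* Let $Q=U$ and
$$z_0=\pi(W)-(M+1)\phi(W)^2\in\mathcal F.$$
On $\Omega$ we have $e^{z_0}=1+\chi_S/2$. Off $\Omega$ we have $-3M^3\le z_0\le-1$. So $e^{z_0}\le1+\chi_S/2$ everywhere, and $Z=U[e^{z_0}]\in[1-\varepsilon,1]$.

Define $P=e^{z_0}U/Z$. Then $r\le2$ and $\log r\ge-3M^3$, where $3M^3\le(1/\varepsilon)^{Cc\log c}$. Since $U_S\ge(1-\varepsilon)P$, the distribution $U_S$ is an admissible contamination of $P$.

*Setting 2.* Let $Q=U(\cdot\mid\Omega)$ and $P=U_S(\cdot\mid\Omega)$. On $\Omega$, the log-ratio equals $\pi(W)$ plus a constant, and $1/3\le r\le2$. The distributions $U$ and $U_S$ are admissible contaminations of $Q$ and $P$.

*The distinguisher.* In both settings the observed pair of distributions is $(U_S,U)$. On $\Omega$, $\log r$ differs from $\log(1+\chi_S/2)$ by at most $2\varepsilon$. Let $\eta_0$ equal $3/5$ where $\chi_S=1$ and $1/3$ elsewhere. Then $|\eta-\eta_0|\le\varepsilon/2$ on $\Omega$, and $U\le Q$ on $\Omega$.

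If $H^2(\hat z)\le1/400$, then (1) gives
$$U\big[|b_{\hat z}-\eta_0|\big]\le2\varepsilon+\tfrac1{20}\le0.07.$$
Since $U[\chi_S\eta_0]=2/15$,
$$U_S[b_{\hat z}]-U[b_{\hat z}]=\tfrac12U[\chi_Sb_{\hat z}]\ge0.03.$$

Given samples from an unknown $\mathcal D\in\{U,U_S\}$, run the supposed algorithm with these as $X_p$ and with uniform samples as $X_q$. Answer "uniform" if it exceeds its time bound. Otherwise use $O(1)$ fresh samples to estimate $\mathcal D[b_{\hat z}]-U[b_{\hat z}]$ to within $0.01$, with probability $0.99$. This difference is zero when $\mathcal D=U$. Thresholding the estimate at $0.015$ therefore succeeds with probability above $2/3$ in both cases.

Including the computation of features, the running time is
$$O\big(Nd^{1+\gamma c/4}\big)=O\big(N^{1+5c\ell+5\gamma c^2\ell/4}\big).$$
For $c\ge8/\gamma$ this is $O(N^{\gamma k})$. Since $k\ge2c^2$, it contradicts Assumption 1 once $c_0$ is large enough. ∎
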